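\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{\mathbf x}

\title{When Is One Trial the Worst Case for\\ Online Learning of Smooth Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F_{q,d}$ be the class of functions on $[0,1]^d$ whose derivative along every axis-parallel line has $q$-norm at most $1$. Let $\opt_p(\F_{q,d})$ be the minimax sum of $p^{\text{th}}$ powers of the errors made in learning this class online. An adversary can force a sum of $d^p$ in a single trial, and we ask for which $p$ further trials are of no use to it. For $d\ge3$ and $2\le q<\infty$, we prove that $\opt_p(\F_{q,d})=d^p$ if and only if $p\ge 2^d$. The same threshold holds for $q\in(1,2)$ when $d\ge C/(q-1)$. For $q=\infty$ the threshold is exponentially smaller: equality holds for $p\ge d+1$ in every dimension, and for $d\ge25$ the value passes directly from $\infty$ when $p<d$ to $d^p$ when $p\ge d$. We also prove, for all $q>1$ and all $d$, the conjecture of Geneson and Zhou that $\opt_p(\F_{q,d})=d^p$ for sufficiently large $p$.
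\end{abstract}

\section{Introduction}

Suppose that a learner must predict the output of a machine from the settings of $d$ dials. It knows only that the output responds smoothly to each dial, and that turning one dial changes the output by at most $1$. After one observation, an adversary can turn every dial to its opposite end and force an error of $d$. Doing so reveals the whole function, so the adversary might prefer to accept a smaller error and save some uncertainty for later. How heavily must large errors be penalized before this stops being worthwhile?

We use the model of Kimber and Long \cite{kl}. A function $f$ is chosen from a known class $\F$. In trial $t=0,\ldots,m$, an algorithm is shown an input $\x_t$, makes a prediction $\hat y_t$, and is then told $y_t=f(\x_t)$. Its \emph{total $p$-error} is $\sum_{t=1}^m|\hat y_t-y_t|^p$, so trial $0$ is free. Taking the supremum over $f\in\F$ and all finite input sequences, and then the infimum over algorithms, defines $\opt_p(\F)$.

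For $1\le q\le\infty$, the class $\F_q$ consists of the absolutely continuous $g:[0,1]\to\mathbb R$ with $\|g'\|_q\le1$. The paper \cite{kl} proved that $\opt_p(\F_q)=1$ for $p,q\ge2$. Geneson and Zhou \cite{gz} proved the same equality for $q\in(1,2)$ and $p\ge2+\frac1{q-1}$, and Xie \cite{xie} proved that $\opt_p(\F_q)$ is finite for all $p,q>1$.

The paper \cite{gz} also introduced the class $\F_{q,d}$ of functions on $[0,1]^d$ whose restriction to every axis-parallel line is in $\F_q$. (An analogue on $\mathbb R^d$ is studied in \cite{gsw}.) These classes shrink as $q$ grows. They all contain $\pm(z_1+\cdots+z_d)$, so the strategy above gives
\begin{equation}\label{trivial}
\opt_p(\F_{q,d})\ge d^p.
\end{equation}
If equality holds for some $p$, then it holds for all $p'>p$, since the $\ell_{p'}$ norm of the sequence of errors is at most its $\ell_p$ norm. It was conjectured in \cite{gz} that equality holds for $p$ sufficiently large in terms of $q$ and $d$. The case $q=1$ must be excluded, as $\opt_p(\F_{1,d})=\infty$. To our knowledge, no instance of equality with $d\ge2$ has been published, and the location of the threshold for $d\ge2$ has not been considered. We show that it doubles with each new variable.

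\begin{thm}\label{main}
For $d\ge3$ and $q\in[2,\infty)$, we have $\opt_p(\F_{q,d})=d^p$ if and only if $p\ge2^d$.
\end{thm}

We prove that $p\ge2^d$ is necessary for every $d\ge1$ and $q\in(1,\infty)$. By \cite{kl}, Theorem \ref{main} is therefore also true for $d=1$. For $d=2$ and $q\in[2,\infty)$, we only show that the threshold lies between $4$ and $6$.

For fixed $p>1$ and $d$, the lower bounds in \cite{gz} show that $\opt_p(\F_{q,d})\to\infty$ as $q\to1$. Even so, the threshold is independent of $q$ once the dimension is large enough.

\begin{thm}\label{smallq}
There is an absolute constant $C$ such that the following hold for all $q\in(1,2)$.
\begin{enumerate}
\item[(i)] If $d\ge\frac C{q-1}$, then $\opt_p(\F_{q,d})=d^p$ if and only if $p\ge2^d$.
\item[(ii)] For every $d\ge1$ and $p\ge\frac{C2^d}{q-1}$, we have $\opt_p(\F_{q,d})=d^p$.
\end{enumerate}
\end{thm}

The class $\F_{\infty,d}$ consists of the functions that are $1$-Lipschitz in the $\ell_1$ metric. The paper \cite{gz} showed that $\opt_p(\F_{\infty,d})$ is infinite for $p<d$, finite for $p>d$, and at most $(2^{d+1}-2)d^p$ for $p\ge d+1$. Doron-Arad, Mehalel, and Mossel \cite[Lemma A.6]{dmm} showed that the error for Lipschitz functions at $p=d$ is infinite for $d\le2$ and finite for $d\ge3$.\footnote{Another version of that preprint states that the error at $p=d$ is infinite in all dimensions. Our proofs use neither statement, and Theorem \ref{lip} agrees with the one quoted here.} We find exact values, and they show that the threshold $2^d$ does not persist at $q=\infty$.

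\begin{thm}\label{lip}
For all $d\ge1$ and $p\ge d+1$, we have $\opt_p(\F_{\infty,d})=d^p$. For $d\ge25$, we have
\[\opt_p(\F_{\infty,d})=\begin{cases}\infty&0<p<d,\\ d^p&p\ge d.\end{cases}\]
\end{thm}

Together with our bound for $d=2$, these theorems prove the conjecture of \cite{gz} for all $q\in(1,\infty]$ and all $d$.

The number $2^d$ comes from a stability problem. Suppose that $q$ is finite and $f\in\F_{q,d}$ rises by $d-\delta$ between two opposite corners. Then $f$ is within $O(\delta^{1/2})$ of a linear function on the edges of the cube, within $O(\delta^{1/4})$ on the two-dimensional faces, and so on, ending with $O(\delta^{1/2^d})$ in the interior. The last exponent is attained. An adversary can therefore give up order $\delta$ in one trial and recover order $\delta^{p/2^d}$ in the next. Such repeated square roots are familiar from error bounds for degenerate convex systems \cite{wp,sturm}. Most of our work goes into showing that at $p=2^d$, all of the other trials together cannot recover what was given up.

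Two of our tools come from earlier work. Predicting the midpoint of the upper and lower envelopes, and charging errors to the gap between them, is a method used for Lipschitz functions in \cite{dmm}. Charging errors to the energy of an interpolant goes back to \cite{fm,kl} and also appears in \cite{dmm}.

Section \ref{s:finite} treats finite $q$. Subsection \ref{s:lower} gives the adversary's strategy, and Subsection \ref{s:mid} bounds the errors of the midpoint algorithm. We prove Theorems \ref{main} and \ref{smallq} in Subsections \ref{s:two} and \ref{s:small}, and Theorem \ref{lip} in Section \ref{s:lip}. Section \ref{s:open} lists the remaining cases.

\section{Results for finite $q$}\label{s:finite}

We first fix notation for $1<q\le\infty$. Let $Q=[0,1]^d$. A \emph{line} always means an axis-parallel segment of length $1$ in $Q$. Put
\[\alpha=1-\frac1q,\qquad D=\frac d\alpha,\qquad c=2^{-\alpha}-\frac12,\qquad \rho(z,z')=\sum_{i=1}^d|z_i-z'_i|^\alpha .\]
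Changing one coordinate at a time and applying H\"older's inequality shows that every $f\in\F_{q,d}$ satisfies $|f(z)-f(z')|\le\rho(z,z')\le d$.

Let $V_t$ be the set of functions in $\F_{q,d}$ that are consistent with trials $0,\ldots,t$, and define
\[U_t(z)=\sup_{f\in V_t}f(z),\qquad L_t(z)=\inf_{f\in V_t}f(z),\qquad w_t=\frac{U_t-L_t}2.\]
On trial $t\ge1$, the algorithm MID predicts $\hat y_t=\frac12(U_{t-1}(\x_t)+L_{t-1}(\x_t))$. We write $e_t=|\hat y_t-y_t|$ for its error. Note that
\begin{equation}\label{basic}
e_t\le w_{t-1}(\x_t)\le\rho(\x_t,\x_j)\qquad\text{for all }j<t.
\end{equation}

\subsection{A lower bound for $p<2^d$}\label{s:lower}

The adversary uses the following pair of polynomials.

\begin{lem}\label{pair}
For $q\in(1,\infty)$ and $d\ge1$, there is a constant $\Lambda>1$ such that for every $\varepsilon\in(0,1)$ there are $f_+,f_-\in\F_{q,d}$ with
\[f_\pm(\mathbf 0)=0,\qquad f_\pm(\mathbf 1)=d\left(1-\frac{\varepsilon^{2^d}}\Lambda\right),\qquad \left|f_+(\tfrac12\mathbf 1)-f_-(\tfrac12\mathbf 1)\right|=\frac{2\varepsilon}{4^d\Lambda}.\]
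\end{lem}

\begin{proof}
Choose $K\ge1$ such that $(1-v)^q\le1-qv+Kv^2$ for $|v|\le\frac12$, and let $\Lambda=2^{d+1}d^2K$. For $0\le k\le d$ let $\eta_k=\varepsilon^{2^{d-k}}/\Lambda$, so that $\eta_k=\Lambda\eta_{k+1}^2\le\eta_{k+1}\le1/\Lambda$ for $k<d$. For $S\subseteq[d]$ let $P_S(z)=\prod_{j\in S}z_j(1-z_j)$. Define
\[u_\pm(z)=\sum_{S\subsetneq[d]}\eta_{|S|}P_S(z)\sum_{j\notin S}z_j\ \pm\ \eta_dP_{[d]}(z),\qquad f_\pm(z)=\sum_{i=1}^dz_i-u_\pm(z).\]
The three stated identities follow by substitution.

Fix a line in direction $i$, and let $u$ be $u_+$ or $u_-$. The terms with $i\in S$ vanish at both ends of the line, so the increment of $u$ along it is $I=\sum_{S\not\ni i}\eta_{|S|}P_S\ge0$. Grouping the terms for $S$ and $S\cup\{i\}$ gives
\[|\partial_iu|\le\sum_{S\not\ni i}(\eta_{|S|}+d\eta_{|S|+1})P_S\le2d\sum_{S\not\ni i}\eta_{|S|+1}P_S\le\frac12.\]
By the Cauchy--Schwarz inequality and $P_S^2\le P_S$,
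\[(\partial_iu)^2\le2^{d+1}d^2\sum_{S\not\ni i}\eta_{|S|+1}^2P_S=\frac IK.\]
Hence $\int_0^1|1-\partial_iu|^q\,dz_i\le1-qI+I\le1$, so $f_\pm\in\F_{q,d}$.
\end{proof}

\begin{thm}\label{lower}
For $q\in(1,\infty)$, $d\ge1$, and $0<p<2^d$, we have $\opt_p(\F_{q,d})>d^p$.
\end{thm}

\begin{proof}
The adversary uses the inputs $\mathbf 0,\mathbf 1,\frac12\mathbf 1$ and the four functions $f_\pm,-f_\pm$. In each of trials $1$ and $2$ there are two consistent answers, and it gives the one farther from the prediction. The total $p$-error is at least
\[d^p\left(1-\frac{\varepsilon^{2^d}}\Lambda\right)^p+\left(\frac\varepsilon{4^d\Lambda}\right)^p,\]
which exceeds $d^p$ for small $\varepsilon$ because $p<2^d$.
\end{proof}

\subsection{Bounds on the errors of MID}\label{s:mid}

In this subsection we allow any $q\in(1,\infty]$. We start by showing that MID cannot make two errors close to $d$.

\begin{lem}\label{two}
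For $t\ge1$, we have $\min_{j<t}y_j\le\hat y_t\le\max_{j<t}y_j$. For $1\le s<t$, we have $e_s+e_t\le(1+c)d$.
\end{lem}

\begin{proof}
Let $Y=\max_{j<t}y_j$. If $f\in V_{t-1}$, then $Y-|f-Y|\in V_{t-1}$, so $L_{t-1}\le2Y-f$. Thus $L_{t-1}+U_{t-1}\le2Y$. The lower bound on $\hat y_t$ is symmetric.

For the second claim, write $\rho_{ij}=\rho(\x_i,\x_j)$, and assume by symmetry that $y_s\ge\hat y_s$. Since $y_s\le U_{s-1}(\x_s)$, we have
\[2e_s\le y_s-L_{s-1}(\x_s)\le|y_s-y_0|+\rho_{0s}.\]
Every consistent value at $\x_t$ is within $\rho_{0t}$ of $y_0$ and within $\rho_{st}$ of $y_s$, so
\[2e_t\le2w_{t-1}(\x_t)\le\rho_{0t}+\rho_{st}-|y_s-y_0|.\]
Therefore $2(e_s+e_t)\le\rho_{0s}+\rho_{0t}+\rho_{st}$. Each coordinate contributes $u^\alpha+v^\alpha+(u+v)^\alpha$ to this sum, for some $u,v\ge0$ with $u+v\le1$. By concavity, this is at most $2^{1-\alpha}+1=2(1+c)$.
\end{proof}

The next lemma controls the smaller errors. Its hypothesis always holds with $s=0$, $f_0=0$, and $\sigma=1$.

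\begin{lem}\label{point}
Suppose that $V_s\subseteq f_0+\sigma\F_{q,d}$ for some function $f_0$ and some $\sigma>0$. Then for all $B>0$ and $z\in Q$,
\[\sum_{t>s,\ e_t\le B}\big(e_t-\sigma\rho(z,\x_t)\big)_+\le B.\]
\end{lem}

\begin{proof}
For $t\ge s$, the functions $U_t-f_0$ and $L_t-f_0$ are $\sigma$-Lipschitz with respect to $\rho$. Fix $t>s$ with $e_t\le B$, and let $r=\sigma\rho(z,\x_t)$. Since $w_t(\x_t)=0$, we have $w_t(z)\le r$. Assume by symmetry that $y_t\ge\hat y_t$. Then $L_t-L_{t-1}$ is at least $2e_t$ at $\x_t$, so it is at least $2e_t-2r$ at $z$. As $U_t\le U_{t-1}$, we get $w_{t-1}(z)\ge w_t(z)+e_t-r$. Also $B\ge e_t\ge w_t(z)+e_t-r$. Thus
\[\min\{w_{t-1}(z),B\}-\min\{w_t(z),B\}\ge e_t-r.\]
The sequence $\min\{w_t(z),B\}$ is nonincreasing and lies in $[0,B]$, so the lemma follows.
\end{proof}

Integrating over $z$ in three different ways gives the next three corollaries.

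\begin{cor}\label{sum}
In the setting of Lemma \ref{point}, let $p\ge D+1$. Then
\[\sum_{t>s,\ e_t\le B}e_t^p\le\theta(D+1)(\sigma d)^DB^{p-D},\]
where we may take $\theta=1$ if $B\le\sigma d$, and $\theta=2^{1-d}$ if $B\le2^{-\alpha}\sigma d$.
\end{cor}

\begin{proof}
Fix $\x\in Q$, and let $v(r)$ be the volume of $\{z\in Q:\rho(z,\x)\le r\}$. Shrinking toward $\x$ by the factor $(r/r_0)^{1/\alpha}$ shows that $v(r)\ge(r/r_0)^Dv(r_0)$ for $r\le r_0$. Clearly $v(d)=1$. Since $\|\x-z\|_1+\|\x-(\mathbf 1-z)\|_1\le d$, at least half of $Q$ satisfies $\|\x-z\|_1\le d/2$. By concavity, $v(2^{-\alpha}d)\ge\frac12$. Hence
\begin{equation}\label{vol}
v(r)\ge(r/d)^D\ \text{ for }r\le d,\qquad v(r)\ge2^{d-1}(r/d)^D\ \text{ for }r\le2^{-\alpha}d.
\end{equation}
Taking $\x=\x_t$, where $e_t\le B$, we obtain
\[\int_Q\big(e_t-\sigma\rho(z,\x_t)\big)_+\,dz=\int_0^{e_t}v(u/\sigma)\,du\ge\frac{e_t^{D+1}}{\theta(D+1)(\sigma d)^D}.\]
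Now sum over $t$, using Lemma \ref{point} and $e_t^p\le B^{p-D-1}e_t^{D+1}$.
\end{proof}

\begin{cor}\label{before}
If $p\ge D+1$ and $e_T\ge d-\delta$ with $0<\delta<\alpha/2$, then
\[\sum_{1\le t<T}e_t^p\le(D+1)d^p(\delta/\alpha)^{\alpha p}.\]
\end{cor}

\begin{proof}
Let $\lambda=\delta/\alpha<\frac12$. By \eqref{basic}, each $\x_j$ with $j<T$ differs from $\x_T$ by at least $(1-\delta)^{1/\alpha}\ge1-\lambda$ in every coordinate. So these inputs all lie in a cube $Q'\subseteq Q$ of side $\lambda$, and $e_t\le B:=d\lambda^\alpha$ for $t<T$. By the shrinking argument above, the average of $(e_t-\rho(z,\x_t))_+$ over $z\in Q'$ is at least $e_t^{D+1}/((D+1)B^D)$. Lemma \ref{point} with $s=0$ and $\sigma=1$ then gives $\sum_{t<T}e_t^p\le(D+1)B^p$.
\end{proof}

In dimension $3$ we will need a better constant, which we get by putting extra mass on the boundary.

\begin{cor}\label{three}
In the setting of Lemma \ref{point}, if $q=2$ and $d=3$, then
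\[\sum_{t>s,\ e_t\le B}e_t^8\le\frac{315}4B^2\left(\sigma^2+\frac34B^2\right)^3.\]
\end{cor}

\begin{proof}
Let $\mu$ be Lebesgue measure on $[0,1]$ together with an atom of mass $\tau=\frac38(B/\sigma)^2$ at each endpoint. For $0\le u\le R\le B/\sigma$,
\[\int_{u^2}^{R^2}(R-\sqrt v)\,dv=\frac{(R-u)^2(R+2u)}3\le\frac{3R^2}8(R-u)\le\tau(R-u).\]
So for $x\in[0,1]$, each atom makes up for the tail of the function $z\mapsto(R-\sqrt{|z-x|})_+$ beyond that endpoint. That is, the $\mu$-integral of this function is at least its Lebesgue integral over $\mathbb R$. The set $\{z\in\mathbb R^3:\sum_i\sqrt{|z_i|}\le u\}$ has volume $\frac4{45}u^6$. Replacing $\mu$ by Lebesgue measure in one coordinate at a time, we get
\[\int_Q\big(R-\rho(z,\x_t)\big)_+\,d\mu^3(z)\ge\int_0^R\frac4{45}u^6\,du=\frac4{315}R^7.\]
Taking $R=e_t/\sigma$ and using Lemma \ref{point} gives $\frac4{315}\sigma^{-6}\sum e_t^7\le B(1+2\tau)^3$. Finally, $e_t^8\le Be_t^7$.
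\end{proof}

\subsection{An exact result for $q\in[2,\infty)$}\label{s:two}

We now study what the learner knows after a very large error. The following setup applies to every $q\in(1,\infty)$.

Suppose that $e_T\ge d-\delta$, where $0<\delta<1$. By Lemma \ref{two}, some $j<T$ has $|y_T-y_j|\ge d-\delta$. Name the inputs $\x_j,\x_T$ as $a,b$ so that $f(b)-f(a)\ge d-\delta$ for all $f\in V_T$. After reflecting coordinates, we may assume that $a_i<b_i$ for all $i$. Since $\rho(a,b)\ge d-\delta$, we have $(b_i-a_i)^\alpha\ge1-\delta$.

The \emph{level} of a point $z$ is the number of indices $j$ with $z_j\notin\{a_j,b_j\}$. The level of a line is the greatest level of a point on it. For $f\in V_T$ and a line $\ell$ in direction $i$, let $\Delta(\ell)$ be the increment of $f$ along $\ell$ from $z_i=a_i$ to $z_i=b_i$.

The points of level $0$ are the vertices of a box. Every vertex and edge of this box lies on a path of $d$ edges from $a$ to $b$, and $f$ rises by at most $1$ along each edge. So at a vertex $k$ edges from $a$, the value of $f-f(a)$ lies in $[k-\delta,k]$, and
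\begin{equation}\label{box}
w_T\le\delta/2\ \text{ at points of level }0,\qquad\Delta(\ell)\ge1-\delta\ \text{ for lines of level }1.
\end{equation}

\begin{lem}\label{stab}
Let $q=2$ and $d\ge2$. Suppose that $e_T\ge d-\delta$, where $\delta=2\xi^{2^d}$ and $0<\xi\le\frac12$. Then $V_T\subseteq f_0+2\xi\F_{2,d}$ for some $f_0$, and $w_T\le\sum_{j=0}^d\xi^{2^j}$ on $Q$.
\end{lem}

\begin{proof}
Since $\delta\le\frac18$, we have $b_i-a_i\ge\frac34$. For $1\le k\le d$, let $\sigma_k=2\xi^{2^{d-k}}$ and $m_k=\sqrt{1-\sigma_k^2}$. Then $\sigma_1^2=2\delta$, and for $k<d$ we have $\sigma_k\le\frac12$ and $\sigma_{k+1}^2=2\sigma_k$.

Fix $f\in V_T$. Let $g$ be its restriction to a line $\ell$ in direction $i$ with $\Delta(\ell)\ge m_k$. Let $\bar g$ agree with $g$ at $a_i$ and $b_i$, be linear between them, and be constant on either side. Then
\[\|g'-\bar g'\|_2^2=\|g'\|_2^2-\frac{\Delta(\ell)^2}{b_i-a_i}\le\sigma_k^2.\]
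The function $g-\bar g$ vanishes at both ends of $[a_i,b_i]$, so on this interval its absolute value is at most half of its total variation. The two remaining intervals have length at most $\frac14$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dev}
|g-\bar g|\le\sigma_k/2\quad\text{on }[0,1].
\end{equation}
Note that $\bar g(z_i)$ is a convex combination of $g(a_i)$ and $g(b_i)$, with weights that depend only on $i$ and $z_i$.

We claim that $\Delta(\ell)\ge m_k$ for every line of level $k$. For $k=1$, this follows from \eqref{box} because $1-\delta\ge\sqrt{1-2\delta}$. Suppose that it holds for $k$. Let $\ell$ be a line of level $k+1$ in direction $i$, and choose $j\ne i$ such that $z_j\notin\{a_j,b_j\}$ on $\ell$. Replacing $z_j$ by $a_j$ or $b_j$ gives two lines $\ell',\ell''$ of level $k$. The lines in direction $j$ through the two points of $\ell$ with $z_i\in\{a_i,b_i\}$ also have level $k$. Applying \eqref{dev} to the latter two lines gives, for some $\lambda\in[0,1]$,
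\[\Delta(\ell)\ge(1-\lambda)\Delta(\ell')+\lambda\Delta(\ell'')-\sigma_k\ge m_k-\sigma_k>0.\]
Since $(m_k-\sigma_k)^2=1-2m_k\sigma_k\ge1-2\sigma_k=m_{k+1}^2$, the claim follows.

By \eqref{dev}, the value of $f$ at a point of level $k$ is within $\sigma_k/2$ of a fixed convex combination of its values at two points of level $k-1$. With \eqref{box}, this gives $w_T\le\frac\delta2+\sum_{k=1}^d\frac{\sigma_k}2=\sum_{j=0}^d\xi^{2^j}$.

Finally, let $\varphi_i$ be an antiderivative of the function equal to $(b_i-a_i)^{-1/2}$ on $[a_i,b_i]$ and to $0$ elsewhere. Let $f_0(z)=m_d\sum_i\varphi_i(z_i)$. Every line has $\Delta(\ell)\ge m_d$, so on a line in direction $i$,
\[\|g'-m_d\varphi_i'\|_2^2\le1-2m_d\Delta(\ell)+m_d^2\le1-m_d^2=(2\xi)^2.\qedhere\]
\end{proof}

We can now add up the errors.

\begin{thm}\label{upper}
Let $p=2^d$ if $d\ge3$, and let $p=6$ if $d=2$. Then the total $p$-error of \textnormal{MID} on $\F_{2,d}$ is at most $d^p$.
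\end{thm}

\begin{proof}
Here $D=2d$ and $c=\frac{\sqrt2-1}2<0.20711$. Let $e_T=d-\delta$ be a largest error. We may assume that $\delta>0$. Indeed, if $e_T=d$, then Corollary \ref{before} and Lemma \ref{stab} apply for arbitrarily small $\delta$, and all other errors vanish.

Put $\delta_0=2^{1-2^d}$ and $\delta_1=(1-c)d/2$. For $0\le u\le\delta_0$, we have
\begin{equation}\label{room}
d^p-(d-u)^p\ge\begin{cases}139u&d=2,\\17000u&d=3,\\2ud^p&d\ge4.\end{cases}
\end{equation}
The first two bounds follow from $d^p-(d-u)^p\ge p(d-\delta_0)^{p-1}u$. For the third, $p\ge4d$ gives $(1-u/d)^p\le\exp(-4u)\le1-2u$.

\medskip\noindent\emph{Case 1: $\delta\ge\delta_0$.} By Lemma \ref{two}, each error with $t\ne T$ is at most $\min\{cd+\delta,d-\delta\}\le(1+c)d/2<0.604d$. Apply Corollary \ref{sum} with $s=0$, $\sigma=1$, and $\theta=2^{1-d}$. It shows that the total $p$-error is at most $G(\min\{\delta,\delta_1\})$, where
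\[G(u)=(d-u)^p+(2d+1)2^{1-d}d^{2d}(cd+u)^{p-2d}.\]
As $G$ is convex on $[0,\delta_1]$, it is enough to check endpoints.

For $d=2$, we have $G(\delta_0)<56$ and $G(\delta_1)<62$, and both are less than $2^6$.

For $d\ge4$, we have $(2d+1)2^{1-d}\le\frac98$, $p-2d\ge p/2\ge8$, and $c+\delta_0/d<\frac14$. Therefore
\[d^{-p}G(\delta_0)\le1-2\delta_0+\tfrac98\,2^{-p}<1,\qquad d^{-p}G(\delta_1)\le0.604^{16}+\tfrac98\cdot0.604^8<1.\]

For $d=3$, we have $G(\frac1{25})<6460$ and $G(\delta_1)<4350$, and both are less than $3^8=6561$. This covers $\delta\ge\frac1{25}$. If $\frac1{128}=\delta_0\le\delta\le\frac1{25}$, then the errors with $t\ne T$ are at most $\frac23$. By Corollary \ref{three} with $\sigma=1$, they contribute at most $35(\frac43)^3<83$. On the other hand, $3^8-e_T^8\ge17000/128>83$ by \eqref{room}.

\medskip\noindent\emph{Case 2: $\delta<\delta_0$.} Write $\delta=2\xi^{2^d}$, so that $\xi<\frac12$. Let $S_-$ and $S_+$ be the sums of $e_t^p$ over $t<T$ and $t>T$, respectively. Corollary \ref{before} gives $S_-\le(2d+1)d^p(2\delta)^{p/2}$. By Lemma \ref{stab}, we can bound $S_+$ using $s=T$ and $\sigma=2\xi$, and every error after trial $T$ is at most $\sum_{j=0}^d\xi^{2^j}\le2\xi\le\sigma d/\sqrt2$. These errors are also at most $cd+\delta$.

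For $d=2$, we have $S_-\le2560\delta^3\le40\delta$. Corollary \ref{sum} with $B=\min\{2\xi,0.54\}$ gives $S_+\le40\sigma^4B^2=320\delta B^2\le94\delta$.

For $d\ge4$, we have $S_-\le4(2d+1)\delta^2d^p\le\delta d^p$. Corollary \ref{sum} with $B=2\xi$ gives
\[d^{-p}S_+\le\tfrac98(2\xi)^pd^{-(p-2d)}\le\tfrac98(2\xi)^p4^{-p/2}=\tfrac9{16}\delta.\]

For $d=3$, we have $S_-\le7\cdot3^8\cdot16\delta^4\le\delta$. Every error after trial $T$ is at most $\frac32\xi$. Indeed, if $\xi\le0.42$ then $1+\xi+\xi^3+\xi^7<\frac32$, and otherwise $3c+\delta<0.63<\frac32\xi$. Corollary \ref{three} gives
\[S_+\le\frac{315}4\cdot\frac94\left(\frac{91}{16}\right)^3\xi^8<32600\,\xi^8=16300\,\delta.\]

In each dimension, \eqref{room} shows that $S_-+S_+\le d^p-e_T^p$.
\end{proof}

Since $\F_{q,d}\subseteq\F_{2,d}$ for $q\ge2$, Theorem \ref{main} follows from \eqref{trivial} and Theorems \ref{lower} and \ref{upper}. These also give the following.

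\begin{cor}\label{plane}
For $q\in[2,\infty)$, we have $\opt_p(\F_{q,2})>2^p$ when $0<p<4$, and $\opt_p(\F_{q,2})=2^p$ when $p\ge6$.
\end{cor}

\subsection{Exact results for $q\in(1,2)$}\label{s:small}

In place of orthogonality, we use the uniform convexity of $L^q$.

\begin{lem}[\cite{bcl}]\label{convex}
For $q\in(1,2]$ and $X,Y\in L^q$, we have
\[\|X\|_q^2+(q-1)\|Y\|_q^2\le\tfrac12\left(\|X+Y\|_q^2+\|X-Y\|_q^2\right).\]
\end{lem}

\begin{lem}\label{stabq}
Let $q\in(1,2)$ and $M=\frac{32}{q-1}$. Suppose that $e_T\ge d-\delta$, where $\delta=\xi^{2^d}$ and $0<\xi<1$. Then $V_T\subseteq f_0+M\xi\F_{q,d}$ for some $f_0$, and $w_T\le\frac{M\xi}{1-\xi}$ on $Q$.
\end{lem}

\begin{proof}
We use the setup of Subsection \ref{s:two}. Let $\varphi_i$ be an antiderivative of the function equal to $(b_i-a_i)^{-1/q}$ on $[a_i,b_i]$ and to $0$ elsewhere, and let $f_0(z)=\sum_i\varphi_i(z_i)$. Put $\sigma_k=M\delta^{2^{-k}}$ for $0\le k\le d$.

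Fix $f\in V_T$. Let $g$ be its restriction to a line $\ell$ in direction $i$, and let $X=\frac12(g'+\varphi_i')$. Since $\varphi_i(b_i)-\varphi_i(a_i)=(b_i-a_i)^\alpha\ge\Delta(\ell)$, we have $\|X\|_q\ge\int_{a_i}^{b_i}X\ge\Delta(\ell)$. Lemma \ref{convex} with $Y=\frac12(g'-\varphi_i')$ gives
\begin{equation}\label{uc}
\|g'-\varphi_i'\|_q^2\le\frac{4(1-\|X\|_q^2)}{q-1}\le\frac M4\big(1-\Delta(\ell)\big).
\end{equation}

We claim that $\|g'-\varphi_i'\|_q\le\sigma_k$ on every line of level $k$. By \eqref{uc} and $\sigma_k^2=M\sigma_{k-1}$, it is enough to show that $\Delta(\ell)\ge1-4\sigma_{k-1}$. For $k=1$, this follows from \eqref{box}. For $k>1$, choose $j\ne i$ with $z_j\notin\{a_j,b_j\}$ on $\ell$. Join the two points that define $\Delta(\ell)$ by moving coordinate $j$ to $a_j$, moving coordinate $i$ from $a_i$ to $b_i$, and moving coordinate $j$ back. These three segments lie on lines of level $k-1$, so by induction $f-f_0$ changes by at most $\sigma_{k-1}$ along each. Hence $\Delta(\ell)\ge(b_i-a_i)^\alpha-3\sigma_{k-1}\ge1-4\sigma_{k-1}$, which proves the claim.

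Since $\sigma_k\le\sigma_d=M\xi$, the first assertion follows. Any point can be moved to a point of level $0$ using at most one line of each level. So by \eqref{box}, $w_T\le\sum_{k=0}^d\sigma_k\le\frac{M\xi}{1-\xi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smallq}]
Let $n=\frac1{q-1}>1$. In view of Theorem \ref{lower}, it is enough to show that MID has total $p$-error at most $d^p$ in two cases: (i) $d\ge Cn$ and $p=2^d$, and (ii) $p=C2^dn$.

We have $\max\{2,d,1/\alpha\}\le D\le2dn$, so $p\ge CD/3$ in both cases. Thus, if $C$ is large enough, then $p\ge D+1$, $\alpha p\ge2$, and
\begin{equation}\label{large}
(D+1)\left(\tfrac34\right)^{p-D}\le\frac1d\left(\tfrac45\right)^p,\qquad\frac{D+1}{\alpha^2}\left(\tfrac45\right)^p\le\frac1{2d}.
\end{equation}

Let $e_T=d-\delta$ be a largest error. As before, we may assume that $\delta>0$. Since $e_T^p\le d^p(1-\delta/d)$, it suffices to show that $d^{-p}\sum_{t\ne T}e_t^p\le\delta/d$. By Lemma \ref{two}, each error in this sum is at most $\frac34d$. If $\delta\ge(\frac45)^p$, the bound follows from Corollary \ref{sum} and the first inequality in \eqref{large}.

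Suppose that $\delta<(\frac45)^p$. By \eqref{large} we have $\delta<\alpha/2$, and Corollary \ref{before} gives
\[d^{-p}\sum_{t<T}e_t^p\le(D+1)(\delta/\alpha)^2\le\frac\delta{2d}.\]
In Lemma \ref{stabq} we have $\xi\le\frac45$, because $p\ge2^d$. Put $\sigma=M\xi=32n\xi$. The two assertions of that lemma show that the errors after trial $T$ are at most $d\sigma$ and at most $5\sigma$.

In case (i), we have $\xi^p=\delta$. For large $C$ we also have $5M/d\le\frac14$ and $d^D\le d^{d^2}\le2^p$. Corollary \ref{sum} with $B=5\sigma$ gives
\[d^{-p}\sum_{t>T}e_t^p\le(D+1)\delta\left(\frac{5M}d\right)^p\left(\frac d5\right)^D\le(D+1)2^{-p}\delta.\]
In case (ii), we have $\xi^p=\delta^{Cn}$. For large $C$, Corollary \ref{sum} with $B=d\sigma$ gives
\[d^{-p}\sum_{t>T}e_t^p\le(D+1)M^p\delta^{Cn}\le(D+1)\delta\left(32n\left(\tfrac45\right)^{Cn-1}\right)^p\le(D+1)2^{-p}\delta.\]
By \eqref{large}, both bounds are at most $\frac\delta{2d}$.
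\end{proof}

\section{Results for $q=\infty$}\label{s:lip}

In this section $\rho$ is the $\ell_1$ metric, $D=d$, and $c=0$. If $e_T=d-\delta$ is a largest error of MID, then by Lemma \ref{two} all other errors are at most $B=\min\{\delta,d/2\}$. Corollary \ref{sum} gives
\begin{equation}\label{lipsum}
\sum_{t\ne T}e_t^{d+1}\le(d+1)2^{1-d}d^dB.
\end{equation}

\begin{thm}\label{dplus}
For all $d\ge1$, we have $\opt_{d+1}(\F_{\infty,d})=d^{d+1}$.
\end{thm}

\begin{proof}
The case $d=1$ is in \cite{kl}, so let $d\ge2$. By \eqref{lipsum}, the total $(d+1)$-error of MID is at most $(d-B)^{d+1}+(d+1)2^{1-d}d^dB$. This is a convex function of $B\in[0,d/2]$. Its values at the endpoints are $d^{d+1}$ and $\frac{2d+3}{2^{d+1}}d^{d+1}<d^{d+1}$.
\end{proof}

To reach $p=d$, we handle the small errors with a different prediction. For Lipschitz $h:Q\to\mathbb R$, define
\[E[h]=\int_Q\|\nabla h\|_2^2+\frac1d\int_Qh^2.\]

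\begin{lem}\label{energy}
Let $d\ge25$, and let $h$ be $2$-Lipschitz in the $\ell_1$ metric. If $\x\in Q$ and $|h(\x)|\le\frac14$, then $|h(\x)|^d\le0.03\,d^{d-1}E[h]$.
\end{lem}

\begin{proof}
We may assume that $h(\x)\ne0$ and, after reflections, that $\x\in[0,\frac12]^d$. Let $Z$ be uniform on the simplex $\{z\ge0:\sum_iz_i\le1\}$, which has volume $1/d!$. Then $\mathbb E\|Z\|_2^2=\frac{2d}{(d+1)(d+2)}\le\frac2d$. For $0<r\le\frac12$, let $H(r)=\mathbb E\,h(\x+rZ)$. By the Cauchy--Schwarz inequality,
\[|H'(r)|\le\sqrt{2(d-1)!\,E[h]}\;r^{-d/2},\qquad|H(\tfrac12)|\le d\,2^{d/2}\sqrt{(d-1)!\,E[h]}.\]
Let $r_0=\frac12(1-\frac2d)|h(\x)|\le\frac18$. Then $|H(r_0)|\ge|h(\x)|-2r_0=\frac{4r_0}{d-2}$. Integrating $H'$ over $[r_0,\frac12]$ gives
\[\frac{4r_0}{d-2}\le\sqrt{(d-1)!\,E[h]}\cdot\frac{r_0^{1-d/2}}{d-2}\left(2\sqrt2+d(d-2)2^{d/2}r_0^{d/2-1}\right).\]
The last factor is at most $2\sqrt2+8d^22^{-d}<3$, so $r_0^d\le\frac9{16}(d-1)!\,E[h]$. The quantities $(1-\frac2d)^{-d}$ and $2^dd!/d^d$ decrease with $d$, and at $d=25$ they are less than $8.1$ and $0.006$, respectively. Thus $|h(\x)|^d\le5\cdot2^d(d-1)!\,E[h]\le0.03\,d^{d-1}E[h]$.
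\end{proof}

\begin{thm}\label{critical}
For $d\ge25$, we have $\opt_d(\F_{\infty,d})=d^d$.
\end{thm}

\begin{proof}
Subtracting a constant, we may assume that $y_0=0$. Then $|f|\le d$ and $E[f]\le2d$ for all $f\in V_0$. Each $V_t$ is closed and convex in the Sobolev space with norm $\sqrt E$, so it has a unique element $g_t$ that minimizes $E$. We have $g_0=0$. Since $g_t\in V_{t-1}$, the Hilbert projection inequality gives
\begin{equation}\label{pyth}
E[g_t-g_{t-1}]\le E[g_t]-E[g_{t-1}].
\end{equation}

Call trial $t\ge1$ \emph{wide} if $w_{t-1}(\x_t)>\frac18$, and \emph{narrow} otherwise. Our algorithm follows MID on wide trials and predicts $g_{t-1}(\x_t)$ on narrow trials. We continue to write $\hat y_t$ and $e_t$ for the predictions and errors that MID would make on the same data. Let $e_T=d-\delta$ be a largest of these errors, and let $\delta'=\min\{\delta,1\}$. Then
\begin{equation}\label{top}
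e_T^d\le d^d\exp(-\delta)\le\left(1-\tfrac12\delta'\right)d^d.
\end{equation}

First, consider the wide trials other than $T$. By \eqref{basic}, the balls of radius $\frac1{16}$ about their inputs are disjoint. So by \eqref{vol} there are at most $2^{1-d}(16d)^d$ such trials. Those with $e_t\le\frac1{16}$ satisfy $e_t^d\le16^{1-d}\delta'$, and the others satisfy $e_t^d\le16e_t^{d+1}$. By \eqref{lipsum} and $B\le d\delta'/2$, they contribute at most
\begin{equation}\label{wide}
\big(32+16d(d+1)\big)2^{-d}\delta'd^d\le0.001\,\delta'd^d.
\end{equation}

Next, we claim that the sum of $E[g_t]-E[g_{t-1}]$ over the narrow trials is at most $10d\delta'$. This is clear if $\delta\ge\frac15$, so suppose that $\delta<\frac15$. Then trial $T$ is wide, and it suffices to prove that
\begin{equation}\label{slack}
E[g_m]-E[g_T]\le5d\delta\qquad\text{and}\qquad E[g_{T-1}]\le5d\delta.
\end{equation}
By \eqref{basic}, each earlier input differs from $\x_T$ by more than $\frac12$ in every coordinate. After reflections, we may assume that $\x_j\le\x_T$ coordinatewise for all $j<T$. After negating if necessary, we may assume that $y_T=\hat y_T+e_T$.

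Call $f\in V_0$ \emph{steep} if $f(\x_T)-f(\x_j)\ge d-\delta$ for some $j<T$. In this case $\|\x_j\|_1+\|\mathbf 1-\x_T\|_1\le\delta$, so $f(\mathbf 1)-f(\mathbf 0)\ge d-2\delta$. Write $f=\lambda-u$, where $\lambda(z)=\mathbf 1\cdot(z-\x_0)$. Then $u$ is nondecreasing in each coordinate, $u(\mathbf 1)-u(\mathbf 0)\le2\delta$, and $u(\x_0)=0$. Hence
\begin{equation}\label{steep}
|u|\le2\delta,\qquad0\le\partial_iu\le2,\qquad\int_Q\partial_iu\le2\delta.
\end{equation}
It follows that $E[u]\le4d\delta+4\delta^2/d\le5d\delta$ and $\int_Q\|\nabla f\|_2^2\ge d-4d\delta$.

By the first part of Lemma \ref{two}, every element of $V_T$ is steep. In particular $|g_m-g_T|\le4\delta$ by \eqref{steep}, so $|g_m^2-g_T^2|\le8d\delta$. Since $\|\nabla g_m\|_2^2\le d$, we get $E[g_m]-E[g_T]\le4d\delta+8\delta\le5d\delta$.

The function $L_{T-1}$ belongs to $V_{T-1}$ and satisfies $L_{T-1}(\x_T)\le\hat y_T-e_T$. So $-L_{T-1}$ is also steep, by the same lemma. Write $g_T=\lambda-u$ and $-L_{T-1}=\lambda-\tilde u$. Then $\frac12(\tilde u-u)=\frac12(g_T+L_{T-1})\in V_{T-1}$, so $E[g_{T-1}]\le\frac12(E[u]+E[\tilde u])\le5d\delta$. This proves \eqref{slack} and the claim.

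On a narrow trial, our algorithm has error $|(g_t-g_{t-1})(\x_t)|\le2w_{t-1}(\x_t)\le\frac14$. By Lemma \ref{energy}, \eqref{pyth}, and the claim, the narrow trials contribute at most $0.3\,\delta'd^d$. Adding \eqref{top} and \eqref{wide}, we find that the total $d$-error is at most $d^d$.
\end{proof}

Theorem \ref{lip} follows from Theorems \ref{dplus} and \ref{critical}, together with the result of \cite{gz} that $\opt_p(\F_{\infty,d})=\infty$ for $0<p<d$.

\section{Discussion and open problems}\label{s:open}

For each $q\in(1,\infty]$, we have determined the set of $p$ with $\opt_p(\F_{q,d})=d^p$ in all but finitely many dimensions. For $q\in[2,\infty)$, the only dimension left is $d=2$, where Corollary \ref{plane} leaves the range $4\le p<6$. The obstacle is that Corollary \ref{sum} requires $p\ge2d+1$, whereas $2^d=2d$ in the plane. We expect that an energy argument can close this gap.

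\begin{conj}
We have $\opt_4(\F_{2,2})=16$.
\end{conj}

For $q=\infty$, we did not optimize the number $25$. The result of \cite{dmm} quoted in the introduction suggests the natural range.

\begin{conj}
For all $d\ge3$, we have $\opt_d(\F_{\infty,d})=d^d$.
\end{conj}

For $q\in(1,2)$, the dimension at which the threshold first equals $2^d$ tends to infinity as $q\to1$, and Theorem \ref{smallq} bounds it by $O(\frac1{q-1})$. Its order of growth remains open. Finally, the strategy in Theorem \ref{lower} exceeds $d^p$ by a very small amount. It would be interesting to estimate $\opt_p(\F_{q,d})-d^p$ when this difference is finite and $p<2^d$.

\end{document}
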